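# Asymptotic equivalence of fixed and random designs in conditional density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract** Fixed and random designs are known to give the same sharp minimax MISE for a conditional density. This article determines when they give asymptotically the same statistical experiment, so that they agree for every bounded loss. Let the log-density have Hölder smoothness $\alpha$ in the response and $\beta$ in $d$ periodic predictors. It is proved that the equispaced and the uniform random designs are asymptotically equivalent in the sense of Le Cam if and only if $d/\beta+(1-4/d)_+/\alpha<2$. When this inequality fails, no deterministic design is equivalent to the random one. Thus the degree of smoothness in the response is irrelevant for up to four predictors and matters from five on. The equivalence extends to a range where the usual Gaussian white noise approximation is shown to be false.

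**Keywords** Anisotropic class · Critical dimension · Fixed and random design · Le Cam distance · Nonparametric regression

## 1 Introduction

Consider $n$ independent pairs $(Y_i,X_i)$ in which the response $Y_i\in[0,1]$ has an unknown conditional density (c.d.) $f(y|x)$ given a $d$-dimensional predictor. In a random design the predictors are drawn from a design density. In a fixed design they are deterministic points spread according to that density.

For $d=1$, Efromovich (2007, 2010) obtained the same oracle inequality and the same sharp minimax constants under the two designs, with a separate calculation for each. This raises a basic question. Is the agreement a feature of the mean integrated squared error (MISE), or can a sample from either design be converted into a sample from the other without knowing $f$? A conversion would transfer all estimators, tests and confidence sets at once.

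We answer this question for anisotropic Hölder classes with smoothness $\alpha$ in $y$ and $\beta$ in $x$. Conversions in both directions exist exactly when

$$\frac d\beta+\frac{(1-4/d)_+}{\alpha}<2. \tag{1}$$

Earlier comparisons of designs concern models in which the law of the response is known up to a regression function. For Gaussian errors, both designs are equivalent to white noise when the smoothness exceeds $d/2$. See Brown and Low (1996), Brown et al. (2002), Carter (2006), and in particular Reiß (2008); Kroll (2025) treats the sphere. Grama and Nussbaum (2002) allow known non-Gaussian families. Grama and Neumann (2006) compare random and regular designs for a known error density, one predictor and smoothness above $5/2$. For an unknown univariate density, equivalence to white noise is due to Nussbaum (1996); see also Brown et al. (2004). Later work on the c.d., such as Bertin et al. (2016) and Bilodeau et al. (2023), studies particular losses. Passing through the usual white noise model cannot give (1), because that approximation requires $d/\beta+1/\alpha<2$ (Theorem 2). We therefore compare the designs directly.

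Section 2 states the results. Section 3 describes the conversion and bounds its error. Section 4 contains the proofs.

The following notation is used throughout. Generic positive constants $c,C$ depend only on $d$ and the function class, $\Lambda$ is a generic factor of the form $C\ln^Cn$, and $n$ is sufficiently large. An event holds with high probability (w.h.p.) if its complement has probability $O(n^{-A})$ for every $A$. We write $(x)_\pm:=\max(\pm x,0)$, and $\nabla$ acts on the predictor. Predictors lie in the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, where differences of nearby points and polynomials are taken in local coordinates. For integer $1/a$, set $G_a:=a\mathbb Z^d/\mathbb Z^d$. A dyadic number is an integer power of 2. We fix an even smooth $\chi\ge0$, compactly supported in $(-1,1)^d$, whose integer translates sum to one, and write $\phi_{L,k}(x):=\phi((x-k)/L)$. Finally,

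$$\kappa:=\min(\beta,2),\qquad \gamma:=\frac1{d+\beta/\alpha},\qquad \tau:=\gamma(\beta-2)-\frac12+\frac2d. \tag{2}$$

Since $\tau=(\gamma\beta/2)[2-d/\beta-(1-4/d)/\alpha]$, for $d\ge4$ condition (1) means $\tau>0$.

## 2 Equivalence of the two designs

Let $\|\cdot\|_{C^\beta}$ be the usual Hölder norm. It bounds the derivatives of order less than $\beta$, and the Hölder constants, with exponent $\beta-\lceil\beta\rceil+1$, of those of order $\lceil\beta\rceil-1$.

**Assumption 1** For some $\alpha,\beta,Q>0$, the c.d. belongs to the class $\mathcal H$ of conditional densities on $[0,1]\times\mathbb T^d$ whose logarithm $g:=\ln f$ satisfies

$$\sup_x\|g(\cdot|x)\|_{C^\alpha}\le Q,\qquad \sup_y\|g(y|\cdot)\|_{C^\beta}\le Q. \tag{3}$$

Let $\mathcal F(\mathbf x)$ be the experiment with one response at each point of a deterministic design $\mathbf x=(x_i)$. Let $\mathcal R_n$ be the experiment with $n$ independent uniform predictors. For experiments $\mathcal E=(P_f)$ and $\mathcal E'=(P'_f)$, the deficiency is

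$$\delta(\mathcal E,\mathcal E'):=\inf_{\mathcal M}\sup_{f\in\mathcal H}\sup_A|\mathcal MP_f(A)-P'_f(A)|, \tag{4}$$

where the Markov kernel $\mathcal M$ does not depend on $f$. The Le Cam distance $\Delta$ is the larger of the two deficiencies; see Le Cam (1986).

**Theorem 1** *Let Assumption 1 and (1) hold, and let $n=M^d$ for an integer $M$. Then*

$$\Delta(\mathcal F(G_{1/M}),\mathcal R_n)\le Cn^{-c}. \tag{5}$$

The next result shows that (1) cannot be relaxed, even on its boundary or by a better choice of the fixed design. Denote by $\mathcal W_n$ the white noise experiment $dZ=f^{1/2}\,dy\,dx+(4n)^{-1/2}dW$.

**Theorem 2** *Let Assumption 1 hold.*

(a) *If (1) fails, then $\liminf_n\inf_{\mathbf x}\Delta(\mathcal F(\mathbf x),\mathcal R_n)>0$, the infimum being over all designs with $n$ points. Moreover, for $d\ge5$,*

$$\inf_{\mathbf x}\Delta(\mathcal F(\mathbf x),\mathcal R_n)\ge(1+Cn^{2\tau})^{-1}. \tag{6}$$

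(b) *If $d/\beta+1/\alpha\ge2$, then $\liminf_n\Delta(\mathcal R_n,\mathcal W_n)>0$.*

For example, with one predictor and a Lipschitz c.d., the two designs are equivalent to each other but not to $\mathcal W_n$. With eight predictors and $\alpha=1$, equivalence requires $\beta>16/3$, whereas $\beta>4$ suffices in Gaussian regression. With eight predictors and $\alpha\le1/4$, no value of $\beta$ suffices.

The critical dimension has a simple explanation. The value of a decision based on one observation is a maximum of smooth functions of $x$. Its design average can differ from its integral by $n^{-2/d}$, however smooth $f$ is. Over $n$ decisions, this difference exceeds the random fluctuation $n^{1/2}$ precisely when $d>4$.

Theorem 1 and (4) give the following transfer principle.

**Corollary 1** *Under the conditions of Theorem 1, consider any loss with values in $[0,1]$, possibly depending on $n$. Every procedure for one design has a counterpart for the other whose risk differs by at most $Cn^{-c}$ at every $f\in\mathcal H$.*

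Nonuniform designs are covered by a change of variable. Part (a) below is the pair of designs in Efromovich (2010), with no smoothness required of the design density.

**Corollary 2** *Under (1), the bound (5) also holds in the following cases, with $C$ depending on the design.*

(a) *Here $d=1$, (3) holds on $[0,1]^2$ without periodicity, and the design density $p$ is bounded away from zero. The random predictors have density $p$, and the fixed ones are its quantiles of orders $i/(n+1)$.*

(b) *Here $\Psi$ is a smooth map of $\mathbb T^d$ into $\mathbb T^d$ or $[0,1]^d$, (3) holds on that set, and the designs are the images under $\Psi$ of those in Theorem 1.*

Part (b) includes Chebyshev grids and arcsine designs for nonperiodic classes on the cube. We make no claim of equivalence for the uniform design on the cube with $d\ge2$ and nonperiodic $f$, or for densities that may vanish.

## 3 Randomization and its cost

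The conversion moves the predictors continuously from one design to the other and adjusts the responses along the way. A pilot estimator handles the largest spatial scales.

**Lemma 1** *Suppose the data come from $\mathcal R_N$, or from a fixed design with at least $cNr^d$ points in every cube of side $r\in[N^{-1/(2d+2)},1]$. There are $c_0\in(0,1)$ and an estimator $\hat f\in\mathcal H$ such that $\sup_fE\|\hat f-f\|_\infty\le CN^{-c_0}$. If $\beta>1$, the same bound holds for $\nabla(\hat f-f)$.*

In the rest of this section $d\ge2$ and (1) holds, so that $\beta>1$. We convert about $\nu$ observations at a time, where $n^{c_0/3}\le\nu\le n$. We borrow an auxiliary random-design sample of size $N\ge\nu\ln^2n$, which must be returned with the correct joint distribution. Thus we set $\mathcal E(\mathbf x):=\mathcal F(\mathbf x)\otimes\mathcal R_N$ and define the *cost* of a velocity $v=(v_i)$, $v_i\in\mathbb R^d$, by

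$$D(\mathbf x,v):=\limsup_{\varepsilon\downarrow0}\varepsilon^{-1}\delta(\mathcal E(\mathbf x),\mathcal E(\mathbf x+\varepsilon v)). \tag{7}$$

For any velocities $v,v'$ and any piecewise linear path $\mathbf x(t)$, $0\le t\le4$,

$$D(\mathbf x,v+v')\le D(\mathbf x,v)+D(\mathbf x,v'),\qquad \delta(\mathcal E(\mathbf x(0)),\mathcal E(\mathbf x(4)))\le4\sup_tD(\mathbf x(t),\dot{\mathbf x}(t)). \tag{8}$$

Indeed, the law $P_{\mathbf x}$ of the data is differentiable in $\mathbf x$ in total variation, uniformly in $f$. Hence $P_{\mathbf x+\varepsilon(v+v')}=(P_{\mathbf x+2\varepsilon v}+P_{\mathbf x+2\varepsilon v'})/2+o(\varepsilon)$, and mixing two kernels gives the first inequality. The second holds because $\delta(\mathcal E(\mathbf x(0)),\mathcal E(\mathbf x(t)))$ is Lipschitz in $t$, with derivative at most $D$ by the triangle inequality.

Let $s$ be the dyadic number with $m:=\nu s^d\in[\ln^4n,2^d\ln^4n)$. Call a design *spread* if every cube of side $r\in[10s,1]$ contains between $4^{-d}\nu r^d$ and $4^d\nu r^d$ of its points. Set

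$$\epsilon_0:=c_0/d,\qquad \epsilon_1:=\epsilon_0(\beta-d/2)/(2\beta),\qquad q:=\lceil2/\epsilon_1\rceil. \tag{9}$$

A *scale* is a dyadic $L\in[L_-,L_+]$. Here $L_+$ is the largest dyadic number not exceeding $\nu^{-\epsilon_0}$, and $L_-:=C_1s$ for a large dyadic constant $C_1$ chosen in the proof of Lemma 2. For $k\in G_L$ put $I_k:=\{i:|x_i-k|_\infty<5L\}$. We call $v$ an *$(L,\rho)$-velocity* if $v=\sum_{k\in G_L}v^k$, where $v^k$ vanishes outside $I_k$ and

$$|v^k_i|\le\rho L,\qquad \sum_iv_i^kP(x_i)=0\quad\text{for all polynomials }P\text{ of degree at most }q. \tag{10}$$

Let $x_1^0,\dots,x_n^0$ be the points of $G_{1/M}$, and let $X_1,\dots,X_n$ be independent uniform points. Form a set $I$ by including each index independently with probability $\nu/n$.

**Lemma 2** *W.h.p. there is a piecewise linear path of spread designs $\mathbf x(t)$, $0\le t\le4$, from $(x_i^0)_{i\in I}$ to a permutation of $(X_i)_{i\in I}$, whose velocity at each time has the form $v^++\sum_Lv^{(L)}$. The sum is over scales. With $\rho_L:=\Lambda(\nu L^d)^{-1/2}$, each $v^{(L)}$ is an $(L,\rho_L)$-velocity and $\max_i|v_i^+|\le\rho_{L_+}L_+$.*

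**Lemma 3** *For every design and velocity, $D(\mathbf x,v)\le C\nu^{-c_0}(\sum_i|v_i|^2)^{1/2}$.*

The next lemma is the main step.

**Lemma 4** *Let $\mathbf x$ be spread, $L$ a scale and $v$ an $(L,\rho)$-velocity. Let $\ell$ be the smallest dyadic number not less than $\max(\nu^{-\gamma},\nu^{\epsilon_1}L)$. Then*

$$D(\mathbf x,v)\le C\rho\,[\nu^{1/2}\ell^\beta(L/\ell)^\kappa+\nu^{-1}]. \tag{11}$$

The factor $\ell^\beta$ is the error of approximating $f$ with as many as $\nu$ parameters, and it can be much smaller than the error of estimating $f$. To obtain it, we attach a few auxiliary observations to each response. They absorb changes in the local sufficient statistics, much like the "demon" of Creutz (1983) in Monte Carlo simulation. Up to a known factor, the density of the enlarged response then hardly depends on the predictor. The further factor $(L/\ell)^\kappa$ is gained by exchanging neighbouring responses so that first-order errors cancel.

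**Theorem 3** *W.h.p., $\Delta\big(\mathcal E((x_i^0)_{i\in I}),\mathcal E((X_i)_{i\in I})\big)\le n^{-c}$ for all $N\ge\nu\ln^2n$.*

Theorem 1 follows by letting the observations already converted serve as the auxiliary sample for the next group.

## 4 Proofs

*Proof of Theorem 1* First let $d\ge2$. Put $\nu_0:=n^{c_0/2}$ and $A:=\lceil3\ln^3n\rceil$, and define $\theta$ by $\nu_0(1+\theta)^A=n$. Then $1/7\le\theta\ln^2n\le1/2$. For $1\le a\le A$ set $\nu_a:=\theta\nu_0(1+\theta)^{a-1}\ge n^{c_0/3}$.

Give the indices independent labels, equal to $a$ with probability $\nu_a/n$. In the experiment $\mathcal E_a$ the labels are observed, indices with label less than $a$ have predictors $X_i$, and the others have predictors $x_i^0$. Then $\mathcal E_0$ is equivalent to $\mathcal F(G_{1/M})$ and $\mathcal E_{A+1}$ to $\mathcal R_n$.

W.h.p. at most $2\nu_0$ indices have label 0. To pass between $\mathcal E_0$ and $\mathcal E_1$ in either direction, compute $\hat f$ from the other observations and use it to simulate those with label 0. By Lemma 1 the error is at most $C\nu_0n^{-c_0}$.

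For $a\ge1$, w.h.p. at least $\nu_a\ln^2n$ indices have label less than $a$. Condition on the labels and on the $X_i$ with label $a$, whose distribution is known. Then $\mathcal E_a$ and $\mathcal E_{a+1}$ become the two experiments of Theorem 3, multiplied by a common independent factor. By continuity in total variation, the kernels may be chosen piecewise constant in the conditioning variables. Hence $\Delta(\mathcal E_a,\mathcal E_{a+1})\le Cn^{-c}$, and summing over $a$ gives (5).

Now let $d=1$. We may assume $1/2<\beta\le1$, and periodicity will not be used. Let $k\asymp n$ points satisfy $|x_i-i/k|\le C/k$, and let an independent sample supply $\hat f$ with $E\|\hat f-f\|_\infty\le Cn^{-c_0}$. We show that, with this sample attached, $\mathcal F(x_1,\dots,x_k)$ and $\mathcal R_k$ are at distance at most $Cn^{-c}$. This suffices: convert the odd-numbered observations using the even ones, and then the even ones using the converted sample.

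Halve the set of $k$ intervals $((i-1)/k,i/k]$ repeatedly into consecutive blocks, as evenly as possible, until only single intervals remain. In the experiment $\mathcal S_j$, each block of generation $j$ that consists of $b$ intervals carries $b$ independent observations with predictors uniform on it. Thus $\mathcal S_0=\mathcal R_k$. By the Hellinger bound for products, the last $\mathcal S_j$ is within $Ck^{1/2-\beta}$ of the fixed design.

In $\mathcal S_j$ the sample sizes in the two halves of a block differ from those in $\mathcal S_{j+1}$ by $\pm Z$, where $Z$ is a centred binomial variable with $EZ^2\le b$. To pass in either direction, simulating $Z$ if necessary, remove $|Z|$ observations from one half and insert $|Z|$ new ones at random positions in the sample of the other half. A new predictor is uniform on the receiving half. Its response is a removed response if $2^{-j\beta}\le n^{-c_0}$, and is drawn from $\hat f$ otherwise. The law $P'$ of a new observation and the desired law $P$ satisfy $\|dP'/dP-1\|_{L_2(P)}\le\eta$, with $\eta=C2^{-j\beta}$ or $\eta=C\|\hat f-f\|_\infty$ respectively.

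We use the shuffling argument familiar from sample amplification (Axelrod et al. 2022). One insertion that produces a sample of size $r$ has likelihood ratio $r^{-1}\sum_i(dP'/dP)(z_i)$, and hence Hellinger error at most $\eta r^{-1/2}$. The receiving half ends with at least $b/3$ observations, so all its insertions cost at most $C\eta|Z|b^{-1/2}$. Squared Hellinger distances are subadditive over blocks. The total error is therefore at most

$$C\sum_{j\ge0}2^{j/2}\min(2^{-j\beta},n^{-c_0})\le Cn^{-c}.$$

Theorem 1 is proved.

*Proof of Theorem 2* Fix a smooth $\sigma\not\equiv0$ with compact support in $(0,1)$ and $\int\sigma=0$. On a cube of predictors, $\xi\in[-1,1]^d$ denotes the rescaled coordinate.

Let $\beta\le d/2$. Here the argument of Brown and Low (1996) applies. Divide the torus into $\lceil(2n)^{1/d}\rceil^d$ equal cubes, at least half of which contain no design point. Put $f_1:=1+cn^{-\beta/d}\sigma(y)\chi(\xi)$ on the empty cubes and $f_1:=1$ elsewhere. Both $f_1$ and $f_0\equiv1$ belong to $\mathcal H$, and they give the same law in $\mathcal F(\mathbf x)$. In $\mathcal R_n$ their squared Hellinger distance per observation is at least $c/n$. Thus $\Delta\ge c$.

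It remains to prove (6) and (b). We compare many simultaneous Bayes decisions, a method used by Brown and Zhang (1998).

*The prior.* Let $\lambda>0$ be a small constant, and set

$$\ell:=1/\lceil n^\gamma\rceil,\qquad K:=\lceil n\ell^d/\lambda\rceil\asymp\ell^{-\beta/\alpha},\qquad \epsilon:=(n\ell^d)^{-1/d}.$$

Divide the torus into cubes of side $\ell$, and retain those containing at most $2n\ell^d$ points of $\mathbf x$. At least half are retained. A *cell* $B$ is the product of a retained cube and one of $K$ equal response intervals, with rescaled coordinate $\zeta\in[0,1]$. The number of cells is of order $n$. Put $f:=1$ outside the cells, and on $B$ put

$$f:=1+\eta\,\sigma(\zeta)\chi(\xi)\,\theta_B\cdot(1,\xi),\qquad \eta:=c(\lambda)\ell^\beta,$$

where the $\theta_B$ are independent and uniform on $\{-1,1\}^{d+1}$. For small $c(\lambda)$ all these functions belong to $\mathcal H$.

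*A bound on $\Delta$.* The statistician chooses $e_B$ in a given closed subset $\mathcal A_B$ of the unit sphere of $\mathbb R^{d+1}$ and earns $S:=\sum_B\theta_B\cdot e_B$. Let $\mu_B$ be the posterior mean of $\theta_B$, and define

$$H:=\sum_B\max_{e\in\mathcal A_B}\mu_B\cdot e,\qquad V:=EH,\qquad \bar S:=H+\sum_B(\theta_B-\mu_B)\cdot e_B.$$

Every rule has $S\le\bar S$ and $E\bar S=V$, and the Bayes rule has $S=\bar S$.

Also $\operatorname{Var}\bar S\le Cn$. For the last sum in $\bar S$, this follows from posterior independence of the $\theta_B$. Changing one observation changes $H$ by at most $C$, so $\operatorname{Var}(H|\theta)\le Cn$ by the Efron–Stein inequality. Finally, $E(H|\theta)$ is a sum of bounded functions of the separate $\theta_B$.

Suppose that two experiments have values $V_1>V_2$, and let $\Delta'$ exceed their distance. The Bayes rule of the first can be imitated in the second, and the earnings can be coupled so that $S_1=S_2\le\bar S_2$ with probability at least $1-\Delta'$. The variable $S_1-\bar S_2$ has mean $V_1-V_2$ and variance at most $Cn$. Cantelli's inequality yields

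$$\Delta\ge\frac{(V_1-V_2)^2}{(V_1-V_2)^2+Cn}. \tag{12}$$

*Two decision problems.* In the first, $\mathcal A_B$ is the whole sphere. In the second, it consists of an $\epsilon$-net of the sphere together with the vectors $\pm(1,\xi_i)/|(1,\xi_i)|$ for all design points in the cube of $B$. This set has at most $C\epsilon^{-d}$ elements. The restriction reduces the contribution of $B$ to $H$ by

$$\tfrac12|\mu_B|\operatorname{dist}^2(\mu_B/|\mu_B|,\mathcal A_B), \tag{13}$$

understood as zero if $\mu_B=0$. Let $N_B$ be the number of observations in $B$. The likelihood of $\theta_B$ lies between $e^{-C\eta N_B}$ and $e^{C\eta N_B}$, so $|\mu_B|\le C\eta N_B$. If $N_B=1$, then $\mu_B=\eta\sigma(\zeta)\chi(\xi)(1,\xi)$, evaluated at that observation.

Under the fixed design, (13) vanishes when $N_B\le1$. Each response falls in a given interval with probability $1/K$, so $EN_B(N_B-1)\le4\lambda^2$. Hence (13) has mean at most $C\lambda^2\eta\epsilon^2$.

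Under the random design, $P(N_B=1)\ge\lambda/2$, and on this event $(\xi,\zeta)$ is uniform. The map $\xi\mapsto(1,\xi)/|(1,\xi)|$ is bi-Lipschitz. So the set of $\xi$ for which either sign of this vector lies within $a\epsilon$ of $\mathcal A_B$ has volume at most $Ca^d$. Choosing a small constant $a$ shows that (13) has mean at least $c\lambda\eta\epsilon^2$.

The constants in these two bounds do not depend on $\lambda$. For small $\lambda$, the restriction therefore costs the random design at least $cn\eta\epsilon^2$ more than it costs the fixed one. In one of the two problems, the values of the designs must differ by at least half this amount. Since $n\eta^2\epsilon^4\asymp n^{1-4/d}\ell^{2\beta-4}\asymp n^{-2\tau}$, (12) gives (6).

For (b), retain all cubes and use whole spheres. The cells of $\mathcal W_n$ are independent, so (12) still applies. In $\mathcal R_n$ the value per cell is $E|\mu_B|\le C\eta\lambda$. In $\mathcal W_n$, given $\theta$, the statistic $\int_B\sigma\chi\,dZ$ divided by its standard deviation is normal with mean $c\,\theta_{B,1}\eta\lambda^{1/2}(1+o(1))$; here we use that $\chi$ is even. Guessing the first coordinate $\theta_{B,1}$ by its sign earns at least $c\eta\lambda^{1/2}$. For small $\lambda$ the values differ by at least $cn\eta$. Finally, $n\eta^2\ge c$ when $d/\beta+1/\alpha\ge2$. Theorem 2 is proved.

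*Proof of Corollary 2* For (a), transform the predictor by its distribution function. The inverse is Lipschitz and preserves Hölder smoothness of order $\min(\beta,1)$, so the proof for $d=1$ applies. For (b), $f(y|\Psi(u))$ satisfies (3) with a larger $Q$. If $U$ is uniform, its law given $(\Psi(U),Y)$ does not depend on $f$, so observing $\Psi(U)$ is equivalent to observing $U$. Corollary 2 is proved.

*Proof of Lemma 1* Take the conditional histogram with bin width $1/\lfloor N^{1/(2d+2)}\rfloor$ in every variable. Its bias is at most $CN^{-\min(\alpha,\beta,1)/(2d+2)}$. Expected bin counts are at least $cN^{1/2}$, so by Bernstein's inequality its uniform stochastic error exceeds $N^{-1/5}$ with probability $O(N^{-1})$. Let $\hat f$ be the element nearest to the histogram in a finite $N^{-1}$-net of $\mathcal H$ for the uniform norm. For the gradient, use the inequality $\|\nabla u\|_\infty\le C\|u\|_\infty^{1-1/\kappa}$, valid on bounded sets of $C^\kappa$, and decrease $c_0$. Lemma 1 is proved.

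*Proof of Lemma 2* We begin with an interpolation fact. Fix nodes in $(-1,1)^d$ that are unisolvent for polynomials of degree at most $q$. Surround them by disjoint cubes in $(-1,1)^d$, of side $r_0$ so small that any choice of one point from each cube has uniformly bounded Lagrange polynomials. Take $C_1\ge10/r_0$.

For a spread design, a scale $L$ and $k\in G_L$, a *selection* $S$ consists of one design point from the image of each of these cubes under $\xi\mapsto k+L\xi$. A uniformly random selection contains a given index with probability at most $C/(\nu L^d)$. Averaging over selections, a polynomial $P$ of degree at most $q$ with coefficient vector $\vartheta$ satisfies

$$\sum_{i:|x_i-k|_\infty<L}P^2((x_i-k)/L)\ge c\nu L^d|\vartheta|^2. \tag{14}$$

*The path.* There are four stages of straight motion, each taking unit time.

1. Each $x_i^0$, $i\in I$, moves to an independent uniform point of the cube of side $1/M$ centred at it.
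2. Each point moves to the nearest site of $G_s$. Let $m_j$ be the resulting count at $j\in G_s$.
3. Points move between adjacent sites until the counts equal $m'_j$, the number of $X_i$, $i\in I$, whose nearest site is $j$.
4. The points at $j$ move to those $X_i$.

We have $Em_j=Em'_j=m$, and w.h.p. all these counts lie in $[m/2,2m]$.

Stage 3 uses a gradient flow rounded to integers; compare Ambrosio et al. (2019) and Marks and Unger (2017). A flow $F$ assigns a number $F_l(j)$ to the edge from $j$ to $j+se_l$, and its divergence is the net outflow. Let $F^0$ be the discrete gradient flow with divergence $m_j-m'_j$. Then $F_l^0=\mathcal G_l(m_\cdot-m'_\cdot)$, where $\mathcal G_l$ is a Fourier multiplier that vanishes at frequency zero and is bounded by $C/(s|\omega|)$ at frequency $\omega$, $|\omega|_\infty\le1/(2s)$.

Let $\varphi$ be a bounded function on $G_s$ supported in a cube with $O(R)$ sites per side. By Parseval's identity and $d\ge2$,

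$$\|\mathcal G_l^*\varphi\|_2^2\le Cs^{d-2}R^{2d}\sum_{0<|\omega|\le1/(sR)}|\omega|^{-2}+CR^2\|\varphi\|_2^2\le CR^{d+2}\ln n.$$

The variable $\langle F_l^0,\varphi\rangle$ has mean zero. It is a sum over $i$ of independent terms bounded by $2\|\mathcal G_l^*\varphi\|_2$, with total variance at most $4m\|\mathcal G_l^*\varphi\|_2^2$. By Bernstein's inequality, w.h.p.

$$|\langle F^0_l,\varphi\rangle|\le Cm^{1/2}R^{1+d/2}\ln^{3/2}n. \tag{15}$$

The flow $F^0$ differs from an integer flow with the same divergence by a real combination of boundaries of elementary squares and $d$ straight closed loops. Round the coefficients to adjacent integers, independently and without bias. This gives an integer flow $F$ with the same divergence. The loops change $\langle F_l^0,\varphi\rangle$ by $O(R)$, and the squares by a sum of $O(R^d)$ independent bounded centred terms. Thus (15) also holds for $F$.

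Taking $R=1$ shows that $F_*:=\max|F_l(j)|=o(m)$ w.h.p. In stage 3, for each $j$ and $l$, send $F_*+F_l(j)$ points from $j$ to $j+se_l$ and $F_*$ other points from $j$ to $j-se_l$. There are enough points, and the final counts are $m'_j$.

Throughout the path $|v_i|\le Cs$. Every point stays within $2s$, in the maximum norm, of its site after stage 2. Hence all the designs are spread.

*Local sums of the velocity.* Fix a smooth $\phi$ supported in $(-1,1)^d$. We claim that w.h.p., for all times, scales and $k\in G_L$,

$$\Big|\sum_iv_i\phi_{L,k}(x_i(t))\Big|\le\Lambda L(\nu L^d)^{1/2}. \tag{16}$$

Within a stage the sum is $Cn$-Lipschitz in $t$. By a union bound over a time grid of mesh $n^{-2}$, it suffices to consider a fixed $(t,L,k)$. For $a\le L$, Poisson summation gives, uniformly in $z$,

$$\sum_{j\in G_a}\phi_{L,k}(j+z)=(L/a)^d\textstyle\int\phi+O(1). \tag{17}$$

In stages 1, 2 and 4, the sum in (16) consists of independent terms bounded by $Cs$, with total variance at most $Cs^2\nu L^d$. (In stage 4 we index points by their destinations.) The expected counting measure of the pairs (position, velocity) is

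$$\nu a^d\sum_{j\in G_a}\operatorname{Law}(j+t'aU,\pm aU),$$

where $a\in\{1/M,s\}$, $t'\in[0,1]$ and $U$ is uniform on $[-1/2,1/2]^d$. By (17) and $EU=0$, the mean of the sum is $O(ms)$. Bernstein's inequality gives (16).

At time $t'$ into stage 3, the $l$th coordinate of the sum equals

$$s\sum_jF_l(j)\phi_{L,k}(j+t'se_l)+sF_*\sum_j[\phi_{L,k}(j+t'se_l)-\phi_{L,k}(j-t'se_l)].$$

Here (15) with $R=L/s$, together with (17), gives (16).

*The decomposition.* Let $\pi_{L,k}$ be the least squares projection onto polynomials of degree at most $q$ on the points with $|x_i-k|_\infty<L$, extended by zero. On vectors supported there it preserves all moments of order at most $q$. Put $\Pi_Lv:=\sum_k\pi_{L,k}(\chi_{L,k}v)$ and $v^+:=\Pi_{L_+}v$. Then $v-v^+$ is the sum of

$$v-\Pi_{L_-}v=\sum_k(\mathrm{Id}-\pi_{L_-,k})(\chi_{L_-,k}v)$$

and, over scales $L<L_+$, of

$$\Pi_Lv-\Pi_{2L}v=\sum_{k\in G_L}\ \sum_{k'\in G_{2L}}(\pi_{L,k}-\pi_{2L,k'})(\chi_{L,k}\chi_{2L,k'}v).$$

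Only $|k'-k|_\infty<3L$ contributes. Thus the term indexed by $k$ is supported in $I_k$ and has vanishing moments.

Apply (16) to the finitely many functions $\chi(\xi)\xi^a$ and $\chi(\xi)\chi((\xi-j)/2)\xi^a$, with $|a|\le q$, $j\in\mathbb Z^d$ and $|j|_\infty\le2$. By (14), the entries of all the projections at scale $L$ are at most $\rho_LL$. The unprojected term at $L_-$ obeys the same bound, because $|v_i|\le Cs$ and $\nu L_-^d\le\Lambda$. Lemma 2 is proved.

*Proof of Lemma 3* Compute $\hat f$ from the auxiliary sample. Put $\lambda_i:=C|v_i|$, with $C$ so large that $\hat f(\cdot|x_i)+\lambda_i^{-1}v_i\cdot\nabla\hat f(\cdot|x_i)$ is a density whenever $v_i\ne0$. With probability $\varepsilon\lambda_i$, replace $Y_i$ by a draw from this density. Given the auxiliary sample, the output density minus the target density is

$$\varepsilon\prod_if(y_i|x_i)\sum_i\frac{\lambda_i(\hat f-f)+v_i\cdot\nabla(\hat f-f)}{f}(y_i|x_i)+o(\varepsilon).$$

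The summands are independent and centred. The Cauchy–Schwarz inequality and Lemma 1 give the bound. Lemma 3 is proved.

*Proof of Lemma 4* Put $\eta:=\ell^\beta(L/\ell)^\kappa$. Note that $\ell\to0$ and $L/\ell\le\nu^{-\epsilon_1}$.

*Step 1: exchange rates.* We construct symmetric $b_{ij}\ge0$, vanishing for $|x_i-x_j|>CL$, such that

$$\sum_jb_{ij}\le C\rho,\qquad \sum_jb_{ij}(x_j-x_i)=v_i. \tag{18}$$

Fix $k\in G_L$. Let $\bar x_i$, $i\in I_k$, be the points centred at their mean, and let $V:=\sum_{i\in I_k}\bar x_i\bar x_i^\top$. By (14), the eigenvalues of $V$ are at least $c\nu L^{d+2}$. For $i,j\in I_k$ set

$$b^k_{ij}:=v_i^k\cdot V^{-1}\bar x_j+v_j^k\cdot V^{-1}\bar x_i,$$

and set $b^k_{ij}:=0$ otherwise. By (10), $\sum_jb^k_{ij}=0$, $\sum_jb^k_{ij}\bar x_j=v_i^k$ and $|b_{ij}^k|\le C\rho/(\nu L^d)$.

These rates may be negative, so we add a positive solution of the homogeneous equation. It is a smoothed version of the classical spider-web stress of a Voronoi diagram (Ash et al. 1988). For $z\in\mathbb T^d$ define $\lambda(z)$ by

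$$\sum_ia_i(z)=C_2\nu L^{d+2},\qquad a_i(z):=(\lambda(z)-|z-x_i|^2)_+,$$

and let $A(z):=\{i:a_i(z)>0\}$. Since the design is spread, a large $C_2$ gives $36dL^2<\lambda(z)\le CL^2$ and $|A(z)|\asymp\nu L^d$. The function $\lambda$ is Lipschitz, by monotonicity of its defining equation. Differentiating that equation gives, almost everywhere,

$$\nabla a_i(z)=\frac{2\cdot\mathbf 1(i\in A(z))}{|A(z)|}\sum_{j\in A(z)}(x_i-x_j).$$

A gradient integrates to zero over the torus. Hence $b^*_{ij}:=\int\mathbf 1(i,j\in A(z))|A(z)|^{-1}dz$ satisfies $\sum_jb^*_{ij}(x_j-x_i)=0$. Moreover $\sum_jb_{ij}^*\le CL^d$, and $b_{ij}^*\ge c/\nu$ whenever $i,j$ lie in a common $I_k$. For large $C_3$, the rates $b:=C_3\rho L^{-d}b^*+\sum_kb^k$ have the required properties.

*Step 2: local sufficient statistics.* Let $K:=\lceil\ell^{-\beta/\alpha}\rceil$, so that $\nu\ell^d/K\ge1/2$. A *cell* $B$ is now the product of a cube $k+[-\ell,\ell)^d$, $k\in G_\ell$, and one of $K$ equal response intervals. Use rescaled coordinates $(\xi,\zeta)\in[-1,1]^d\times[0,1]$. Let $\Phi(\xi,\zeta)\in\mathbb R^p$ list the monomials $\xi^a\zeta^j$ with $1\le|a|<\beta$ and $0\le j<\alpha$. On each cell,

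$$g=P_B(\zeta)+\theta_B\cdot\Phi(\xi,\zeta)+R_B(\xi,\zeta),\qquad \sup_\zeta\|R_B(\cdot,\zeta)\|_{C^\kappa}\le C\ell^\beta. \tag{19}$$

To see this, let $g_1$ be the Taylor polynomial of $g$ in $\xi$ of degree $\lceil\beta\rceil-1$. Let $\mathcal I$ be interpolation in $\zeta$ of degree $\lceil\alpha\rceil-1$ at fixed nodes. Then $g-g_1$ satisfies the bound in (19). The function $g_1-\mathcal Ig_1=(g_1-g)+(g-\mathcal Ig)+\mathcal I(g-g_1)$ is $O(\ell^\beta)$. It is a polynomial in $\xi$, so its $\xi$-derivatives are also $O(\ell^\beta)$. Take $R_B:=g-\mathcal Ig_1$.

No nonzero linear combination of the components of $\Phi$ is free of $\xi$. Hence the vectors $\partial\Phi/\partial\xi_l$ at interior points span $\mathbb R^p$. Choose $p$ points, and one $\xi$-coordinate of each, that give a basis. By the inverse function theorem, the nearby tuples $(a_1,\dots,a_p)$ of points have smooth coordinates $(t,o)$, where

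$$t=\sum_j\Phi(a_j)$$

and $o$ lists the coordinates not chosen, including all the $\zeta$-coordinates. Fix a nonzero smooth $\psi(t,o)\ge0$ with compact support in this chart.

Assign each auxiliary observation at random to one of the $2^d$ cells containing it. Within each cell, group the observations into $p$-tuples in order of index. Accept a tuple with probability $c\psi/|\det\partial(a_1,\dots,a_p)/\partial(t,o)|$, and reject it if it lies outside the chart. The overall acceptance probability is at least $c$. Given the assignments and the acceptance indicators, the accepted tuples are independent, with densities

$$Z_B^{-1}\psi(t,o)\exp\sum_jg(a_j(t,o)),\qquad Z_B\asymp1.$$

Assign each design observation $(Y_i,x_i)$ to a cell $B_i$ containing it, choosing the centre $k$ with probability $\chi_{\ell,k}(x_i)$. In order of index, give it the first unused accepted tuple $(t_i,o_i)$ of that cell. Call the assignment *successful* if no cell runs out.

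W.h.p. every cell has at least $cN\ell^d/K\ge c\ln^2n$ accepted tuples. The demand in a cell is a sum of independent indicators with mean at most $C\nu\ell^d/K$. Since $N\ge\nu\ln^2n$, Chernoff's inequality shows that the assignment is successful w.h.p., uniformly in $f$.

*Step 3: enlarged responses.* Define

$$z_i:=(B_i,Y_i,u_i,o_i),\qquad u_i:=t_i+\Phi(\xi_i,\zeta_i),$$

where $(\xi_i,\zeta_i)$ are the coordinates of the $i$th observation in $B_i$. With an unlimited supply of tuples, the $z_i$ would be independent with densities $w(z,x_i)e^{r(z,x_i)}$, where

$$w(z,x):=\chi(\xi)\,\psi(u-\Phi(\xi,\zeta),o),$$
$$r(z,x):=g(\xi,\zeta)+\sum_jg\big(a_j(u-\Phi(\xi,\zeta),o)\big)-\ln Z_B.$$

The reference measure is counting measure in $B$ and Lebesgue measure in $(y,u,o)$.

The function $w$ is known, and its $x$-derivatives of order $j$ are $O(\ell^{-j})$. The set $\{z:w(z,x)>0\}$ has measure at most $C$. Since $w\ge0$ has second derivatives $O(\ell^{-2})$, the function $w^{1/2}$ is $C/\ell$-Lipschitz in $x$.

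Substitute (19) into $r$. The terms with $\theta_B$ add up to $\theta_B\cdot u$, and the terms with $P_B$ involve only responses. So only the remainders $R_B$ depend on $x$. Consequently, if $w(z,x)>0$, then on the ball of radius $c\ell$ about $x$,

$$|r|\le C,\qquad|\nabla r|\le C\ell^{\beta-1},\qquad|\nabla r(z,x')-\nabla r(z,x'')|\le C\ell^{\beta-\kappa}|x'-x''|^{\kappa-1}. \tag{20}$$

Write the joint density of $\mathbf z=(z_i)$ as $WU$, with known factor $W:=\prod_iw(z_i,x_i)$ and unknown factor $U:=\exp\sum_ir(z_i,x_i)$. A dot denotes the derivative with respect to the design along $v$, and $\|\cdot\|_2$ is the $L_2$ norm under $WU$. The density at $\mathbf x+\varepsilon v$ is

$$WU+\varepsilon(W\dot U+\dot WU)+o(\varepsilon). \tag{21}$$

Here and below $o(\varepsilon)$ is in $L_1$, uniformly in $f$, with $n$ fixed.

*Step 4: permuting the enlarged responses.* Let $J(\mathbf z,\mathbf z')\ge0$ be known and integrable, where $\mathbf z'$ ranges over the permutations of $\mathbf z$. Suppose that $J$ vanishes unless $W(\mathbf z)W(\mathbf z')>0$. Move $\mathbf z$ to $\mathbf z'$ with probability $\varepsilon J(\mathbf z,\mathbf z')/W(\mathbf z)$, making no move if these probabilities sum to more than one. By dominated convergence, the output density is $WU+\varepsilon\mathcal LJ+o(\varepsilon)$, where

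$$\mathcal LJ(\mathbf z):=\sum_{\mathbf z'}[J(\mathbf z',\mathbf z)U(\mathbf z')-J(\mathbf z,\mathbf z')U(\mathbf z)].$$

We match the two terms of order $\varepsilon$ in (21) in turn.

For $W\dot U$, let $\mathbf z^{ij}$ be $\mathbf z$ with entries $i$ and $j$ exchanged. Take the Metropolis choice $J_{ij}(\mathbf z,\mathbf z^{ij}):=\min(W(\mathbf z),W(\mathbf z^{ij}))$. If $b_{ij}>0$, then (20) gives

$$U(\mathbf z^{ij})/U(\mathbf z)-1=d_{ij}+O(\eta),\qquad d_{ij}:=[\nabla r(z_i,x_i)-\nabla r(z_j,x_j)]\cdot(x_j-x_i),$$

and $|d_{ij}|\le C\ell^\beta L/\ell$. For $a,b\ge0$ we have $(1-ab)_+\le2|1-a^{1/2}|+2|1-b^{1/2}|$. The Lipschitz property of $w^{1/2}$ therefore yields

$$\big\|(1-W(\mathbf z^{ij})/W(\mathbf z))_+\big\|_2\le CL/\ell.$$

Thus $\mathcal LJ_{ij}=WU(d_{ij}+h_{ij})$, where $h_{ij}$ depends only on $(z_i,z_j)$ and $\|h_{ij}\|_2\le C\eta$. By (18), $\sum_{i<j}b_{ij}d_{ij}=\sum_iv_i\cdot\nabla r(z_i,x_i)=\dot U/U$. Hence

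$$\sum_{i<j}b_{ij}\mathcal LJ_{ij}=W\dot U+WU\sum_{i<j}b_{ij}h_{ij}. \tag{22}$$

For $\dot WU$, we split $v$ among groups of bounded size. Take $k\in G_L$, $i\in I_k$ and a selection $S$ at $(L,k)$, with Lagrange polynomials $P_j^S$. Form the group $T:=\{i\}\cup S$, counting groups from different triples $(k,i,S)$ separately. Let its weight $\pi_T$ be the probability of $S$ under uniform selection, and let its velocity be

$$v^T_j:=v_i^k\,[\mathbf 1(j=i)-P_j^S(x_i)\mathbf 1(j\in S)].$$

By Lagrange interpolation, $v^T$ annihilates polynomials of degree at most $q$. By (10) and the inclusion probabilities of a selection,

$$v=\sum_T\pi_Tv^T,\qquad|v_j^T|\le C\rho L,\qquad\sum_{T\ni j}\pi_T\le C. \tag{23}$$

Let $\dot W_T$ be the derivative of $W$ along $v^T$. It vanishes wherever $W$ does. With $\mathbf z'$ ranging over permutations of the entries in $T$, put $\Sigma_\pm:=\sum_{\mathbf z'}(\dot W_T(\mathbf z'))_\pm$. We claim that

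$$|\Sigma_+-\Sigma_-|\le C\rho(L/\ell)^{q+2}\prod_{j\notin T}w(z_j,x_j). \tag{24}$$

Indeed, $\sum_{\mathbf z'}\prod_{j\in T}w(z'_j,x_j)$ is symmetric in $(x_j)_{j\in T}$, and so is its Taylor polynomial of degree $q+1$ at $(k,\dots,k)$. By inclusion–exclusion, that polynomial is a polynomial in the power sums $\sum_{j\in T}(x_j-k)^a$, $|a|\le q+1$. Each power sum has derivative zero along $v^T$. The gradient of the Taylor remainder is $O(\ell^{-1}(L/\ell)^{q+1})$, which proves (24).

With $0/0:=0$, define

$$J_T(\mathbf z,\mathbf z'):=\frac{(\dot W_T(\mathbf z))_-\,(\dot W_T(\mathbf z'))_+}{\max(\Sigma_+,\Sigma_-)}.$$

Summing over $\mathbf z'$ gives

$$\mathcal LJ_T=\dot W_TU+WUh_T+e_T, \tag{25}$$

where

$$WUh_T:=\sum_{\mathbf z'}J_T(\mathbf z',\mathbf z)[U(\mathbf z')-U(\mathbf z)],\qquad|e_T|\le U\,|\Sigma_+-\Sigma_-|\,\mathbf 1(W>0).$$

The function $h_T$ depends only on the entries in $T$, and (20) gives $|h_T|\le C\ell^\beta(L/\ell)|\dot W_T|/W$. The Lipschitz property of $w^{1/2}$ gives $\|\dot W_T/W\|_2\le C\rho L/\ell$. Hence $\|h_T\|_2\le C\rho\eta$. Also, by (24) and (9), $\int|e_T|\le C\rho\nu^{-2}$.

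Now take $J:=\sum_{i<j}b_{ij}J_{ij}+\sum_T\pi_TJ_T$. From (22), (23) and (25),

$$\mathcal LJ-(W\dot U+\dot WU)=WUh+e,\qquad h:=\sum_{i<j}b_{ij}h_{ij}+\sum_T\pi_Th_T,$$

with $\int|e|\le C\rho/\nu$. Terms of $h$ with disjoint index sets are independent, so (18) and (23) imply $\operatorname{Var}h\le C\nu\rho^2\eta^2$. The left side integrates to zero, so $|Eh|\le C\rho/\nu$. The output therefore differs from (21) in $L_1$ by at most

$$C\varepsilon\rho(\nu^{1/2}\eta+\nu^{-1})+o(\varepsilon). \tag{26}$$

*Step 5: return to the data.* On the success event, the data, together with the assignments and acceptance indicators, correspond one-to-one to a pair $(\mathbf z,\omega)$. Here $\omega$ records everything about the auxiliary sample except the values of the tuples used. The law of this pair on the success event is

$$WU(\mathbf z)\,d\mathbf z\ \Omega_f(d\omega|\mathbf z).$$

The subprobability kernel $\Omega_f$ does not depend on the design. It depends on $\mathbf z$ only through the number of entries in each cell, so it is unchanged by permutations.

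On success, apply Step 4 to $\mathbf z$ and invert the correspondence using the design $\mathbf x+\varepsilon v$. Where the inverse is undefined, which is a null set for the target law, return any value. The error relative to the success part of the target law is at most (26).

On failure, leave the data unchanged. The score of $(B_i,Y_i)_i$ along $v$ has $L_2$ norm at most $C\rho\nu^{1/2}$, since $\chi^{1/2}$ is Lipschitz. By the Cauchy–Schwarz inequality, the failure parts of the two laws differ by at most

$$C\varepsilon\rho\,[\nu P(\text{failure})]^{1/2}+o(\varepsilon)\le C\varepsilon\rho/\nu+o(\varepsilon).$$

Adding the two errors gives (11). Lemma 4 is proved.

*Proof of Theorem 3* Use the path of Lemma 2. By Lemma 3 and (9), the cost of $v^+$ is at most $\Lambda L_+^{1-d/2}\nu^{-c_0}\le\Lambda\nu^{-c_0/2}$. By Lemma 4, the cost of $v^{(L)}$ is at most

$$\Lambda\,[L^{\kappa-d/2}\ell^{\beta-\kappa}+\nu^{-1}].$$

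There are three cases for the first term in brackets.

- If $\nu^{\epsilon_1}L\ge\nu^{-\gamma}$, it is at most $C\nu^{\epsilon_1\beta}L_+^{\beta-d/2}\le C\nu^{-\epsilon_1\beta}$.
- If $\nu^{\epsilon_1}L<\nu^{-\gamma}$ and $d\le4$, then $\kappa\ge d/2$, and it is at most $\ell^{\beta-d/2}\le C\nu^{-\gamma(\beta-d/2)}$.
- If $\nu^{\epsilon_1}L<\nu^{-\gamma}$ and $d\ge5$, then $\kappa=2$ and $L\ge\nu^{-1/d}$, and it is at most $C\nu^{1/2-2/d-\gamma(\beta-2)}=C\nu^{-\tau}$.

Under (1) each bound is a negative power of $\nu$. There are $O(\ln n)$ scales, and $\nu\ge n^{c_0/3}$. Applying (8) to the path and to its reversal bounds both deficiencies by $n^{-c}$. Theorem 3 is proved.
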